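\documentclass[12pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Sparsity Estimates in Transformed $L_1$ Thresholding: Sharp Phase Transitions and the Cost of Exact Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-adaptive transformed $l_1$ (TL1) thresholding algorithm of Zhang and Xin, TL1IT-s1, takes as input an estimate $k$ of the sparsity $s$ of the unknown signal. We ask whether $k=s$ is the best input, and show that it can be worse than an overestimate by an unbounded factor. For an $M\times N$ Gaussian sensing matrix and a small surplus $k-s\ge0$, the signal changes from an unstable to an attracting fixed point at $M=2W_a\log(N/(k-s+1))$, where $W_a$ is a weighted count of its nonzero entries. Below this value, arbitrarily weak noise prevents every orbit from staying near the signal. When $k$ exceeds $s$ by a constant factor and $s=o(N)$, we find the global phase transition $M=2s_a\log(N/s)$. Above it, the iteration started at zero converges linearly to the signal. Below it, the iteration stalls. The effective sparsity $s_a$ is given explicitly by the TL1 thresholding formula, and is smaller than $s$ unless all nonzero magnitudes are equal. Thus TL1IT-s1 recovers signals that basis pursuit does not. Both transitions are the same for all step sizes $0<\mu\le\|A\|^{-2}$.
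\end{abstract}

\textbf{Keywords:} Transformed $l_1$ penalty, adaptive iterative thresholding, sparsity estimation, phase transition, compressed sensing.

\section{Introduction}
Iterative thresholding (IT) algorithms for compressed sensing are often run without a fixed regularization parameter. The user supplies a sparsity estimate $k$, and the threshold is reset at each step so that $k$ entries survive. Hard thresholding \cite{BD} and half thresholding \cite{half} are used in this way. Zhang and Xin \cite{ZX} found the thresholding function of the transformed $l_1$ (TL1) penalty in closed form and built on it the semi-adaptive scheme TL1IT-s1, the best IT algorithm in their experiments. Their convergence theorem concerns fixed parameters and does not cover this scheme.

The main experiments of \cite{ZX} set $k$ equal to the true sparsity $s$. A separate test treats $k\ne s$ as an estimation error, and finds that overestimates are tolerated especially well. This suggests a question: \emph{how does the number of measurements needed by TL1IT-s1 depend on $k$, and is the true sparsity the right input at all?} There is reason for doubt. A subcritical TL1 step shrinks each retained entry by an amount proportional to the threshold. The shrinkage creates a residual, and the residual determines the next threshold. For hard and half thresholding, this feedback vanishes to first order at the solution.

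Earlier work on adaptive IT gives sufficient conditions. The coherence conditions of \cite{Maleki,ZLX} require on the order of $s^2\log N$ Gaussian measurements. The restricted isometry analysis of \cite{WZPCX} uses steps near one, and for rules that shrink the retained entries its admissible isometry constant decreases with $s$. The step $\mu<\|A\|^{-2}$ prescribed in \cite{ZX} is much smaller, of order $M/N$ for normalized columns. Overestimating the sparsity is a known remedy for poor conditioning \cite{JTK,LB}, but the restricted optimality guarantee of Liu and Barber \cite{LB} is unavailable for continuous thresholding operators. Feng and Selesnick \cite{FS} study fixed points and local convergence of soft thresholding with a median-based threshold, and leave global convergence open.

Sharp results exist for other methods. For $s=o(N)$, basis pursuit has its transition at $2s\log(N/s)$ \cite{DT,ALMT}. The value $2s\log(N-s)$ governs sign recovery by the Lasso \cite{Wain}, and suffices for orthogonal matching pursuit \cite{FR}. Reweighted $l_1$ minimization improves on basis pursuit for suitable amplitude distributions \cite{KXAH}. Approximate message passing \cite{DMM,ZMWWL} adds a memory term to the iteration and is analyzed by state evolution. Closest to our global result is the work of Takeuchi \cite{Tak}, who obtains a prior-dependent transition at scale $s\log(N/s)$ for asymptotically vanishing error of Bayesian message passing.

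In this paper we find two sharp transitions for TL1IT-s1 itself, with its prescribed step size. The first is local, and shows that the estimate $k$ enters through the factor $\log(N/(k-s+1))$. The second is global. It shows that an overestimate yields exact recovery below the basis pursuit transition, without a memory term or knowledge of the amplitude distribution. In one example, $k=2s$ needs $o(N)$ measurements, only $5/9$ of what basis pursuit needs, while $k=s$ needs a fixed fraction of $N$ even for local stability.

The local proof sums the feedback over time. Its negative half is a dynamical form of the dual certificate argument of Fuchs \cite{Fuchs} and Wainwright \cite{Wain}. The global proof confines the iterates near a shrinking family of boxes. The main point is that the surplus entries of an iterate remain negligible in size, yet a balance law for their $l_1$ norm keeps the threshold small on average.

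In section \ref{s:over}, we recall the algorithm and define two effective sparsities. Section \ref{s:loc} treats local stability, and section \ref{s:glob} global recovery. Section \ref{s:comp} compares sparsity estimates and methods, and section \ref{s:conc} concludes. The Gaussian matrix estimates are proved in the appendices.

\section{Overview of Semi-Adaptive TL1 Thresholding}\label{s:over}
Fix $a>0$. The TL1 penalty is $\rho_a(u)=(a+1)|u|/(a+|u|)$. Its derivative on $u>0$, normalized to equal one at the origin, is
\[
w(u)=\frac{a^2}{(a+u)^2}.
\]
This function is convex, and $-2/a\le w'<0$. For $t\ge0$, put $H_t(z)=0$ if $|z|\le t$. If $|z|>t$, put $H_t(z)=\sgn(z)u$, where $u$ is the positive solution of
\begin{equation}\label{e:root}
u+t\,w(u)=|z|.
\end{equation}
The solution is unique by convexity, and decreases as $t$ increases. By \cite{ZX},
\[
u=\tfrac23(a+|z|)\cos\tfrac{\varphi}{3}-\tfrac{2a}{3}+\tfrac{|z|}{3},\qquad
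\varphi=\arccos\Big(1-\frac{27a^2t}{2(a+|z|)^3}\Big).
\]
For $t\le a/2$, $H_t$ is the subcritical TL1 thresholding function. For $t>a/2$ it is no longer the proximal map, since it retains the subcritical threshold formula. Scalar functions act on vectors entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

Given $A$, $y$, $k$ and a step $0<\mu\le\|A\|^{-2}$, the algorithm TL1IT-s1 \cite[Algorithm 1]{ZX} computes
\begin{equation}\label{e:alg}
z^n=x^n+\mu A^T(y-Ax^n),\qquad \tau_n=|z^n|_{k+1},\qquad
x^{n+1}=H_{\tau_n}(z^n)\quad\text{if }\tau_n\le a/2.
\end{equation}
Here $|z|_j$ is the $j$-th largest magnitude in $z$. If $\tau_n>a/2$, it applies supercritical thresholding at level $|z^n|_k$. About that branch we need only the fact that its output is also $k$-sparse.

Our measurement model is
\[
y=Ax^*+\sigma a_0,\qquad \sigma\ge0,
\]
where $a_0$ and the columns $a_1,\dots,a_N$ of $A$ are independent $\mathcal N(0,I_M/M)$ vectors. The signal $x^*$ is deterministic, with support $S$ of size $s\ge1$. Exact recovery requires $k\ge s$, which we assume. The quantities $M,s,k,x^*$ depend on $N$, and ``with high probability'' means with probability tending to one as $N\to\infty$. By changing signs of columns, we take $x^*\ge0$ throughout. We write
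\[
G=A_S^TA_S,\qquad B=A_{S^c},\qquad v^n=x^n_{S^c}.
\]

Define
\begin{equation}\label{e:eff}
R(t)=\frac{\|x^*-H_t(x^*)\|^2}{t^2},\qquad
s_a=\sup_{t>0}R(t),\qquad
W_a=\lim_{t\downarrow0}R(t)=\sum_{i\in S}\Big(1+\frac{|x_i^*|}{a}\Big)^{-4}.
\end{equation}
An entry of magnitude $b$ contributes $(b/t)^2$ to $R(t)$ if $b\le t$, and $w(H_t(b))^2$ otherwise. This contribution is at most one, and approaches one only as $t\to b$. Together with Jensen's inequality, this gives
\begin{equation}\label{e:order}
s\Big(1+\frac{\|x^*\|}{a\sqrt s}\Big)^{-4}\le W_a\le s_a\le s,
\end{equation}
and $s_a=s$ exactly when all nonzero magnitudes are equal.

\begin{lem}\label{l:scalar}
Let $0\le\tau\le a/2$.
\begin{enumerate}
\item $H_\tau$ is nondecreasing, $|H_\tau(z)|\le|z|$, and $|z-H_\tau(z)|\le\tau$. For $\tau\le a/4$, it is $(1+4\tau/a)$-Lipschitz in $z$ and $2$-Lipschitz in $\tau$.
\item Let $b,t>0$, $0<\kappa<1$, $0<\mu\le1$ and $\tau\le\mu(1-\kappa)t$. Put $Q=[H_t(b),b]$. Then for all $u\in\R$,
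\[
\dist\big(H_\tau((1-\mu)u+\mu b),\,Q\big)\le(1-\kappa\mu)\dist(u,Q).
\]
\end{enumerate}
\end{lem}

\begin{proof}
1) The function $u+\tau w(u)$ equals $\tau$ at zero, and has derivative at least $1-2\tau/a$, positive for $u>0$. The assertions follow from (\ref{e:root}) and implicit differentiation.

2) Put $h=H_t(b)$, $d=\dist(u,Q)$ and $z=(1-\mu)u+\mu b$. First, $H_\tau(z)\le\max(z,0)\le b+(1-\mu)d$. It remains to show that $H_\tau(z)\ge p$, where $p=h-(1-\kappa\mu)d$. By monotonicity we may take $u=h-d$. Then $p=u+\kappa\mu d\le z$. If $p\le0$, we have $H_\tau(z)\ge\min(z,0)\ge p$.

If $p>0$, then $h>0$ and $b>t$. The concave function $\phi(\xi)=b-\xi-(1-\kappa)t\,w(\xi)$ satisfies $\phi(0)\ge\kappa b\ge\kappa h$ and $\phi(h)\ge0$. Hence $\phi(p)\ge\kappa(h-p)=\kappa(1-\kappa\mu)d$, and
\[
z-p-\tau w(p)\ge\mu\big(\phi(p)+\kappa\mu d-\kappa d\big)\ge0.
\]
Thus $H_\tau(z)\ge p$.
\end{proof}

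\section{Local Stability and the Sparsity Estimate}\label{s:loc}
Put $q=k-s+1$. In this section we assume
\begin{equation}\label{e:locass}
s\le N/2,\qquad N/q\to\infty,\qquad s+q\log(N/q)=o(M).
\end{equation}
The magnitudes of $x^*$ are unrestricted. Let
\[
w^*=w(x_S^*),\qquad \gamma=\sqrt{\frac{2\log(N/q)}{M}},\qquad
\Gamma=\gamma\sqrt{W_a},\qquad r_0=\frac18\min\Big\{a,\ \min_{i\in S}x_i^*\Big\}.
\]
Note that $\|w^*\|^2=W_a$. Vectors indexed by $S$ are extended by zero when needed. Write $a_0=A_S\alpha+a_\perp$ with $A_S^Ta_\perp=0$. We use the norm $\|c\|_{[q]}=q^{-1/2}\max_{|F|=q}\|c_F\|$.

\subsection{Feedback Estimates}
The first lemma is proved in Appendix A.

\begin{lem}\label{l:gaussloc}
Assume (\ref{e:locass}) and fix $0<\kappa<1/2$. There is $\delta=\delta_N\to0$ such that, with high probability:
\begin{enumerate}
\item $\|A\|\ge1$, $\|a_0\|\le2$, and $\|A_{S\cup F}^TA_{S\cup F}-I\|\le\delta$ whenever $|F|\le2q$.
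\item $\sum_{l\ge0}\|B^TA_S(I-G)^lw^*\|_{[q]}\le(1+\delta)\Gamma$ and $\|B^Ta_\perp\|_{[q]}\le(1+\delta)\gamma$.
\item The following set has at least $q/\delta$ elements:
\[
J=\{j\notin S:\ a_j^TA_SG^{-1}w^*\ge(1-\kappa)\Gamma,\ \ a_j^Ta_\perp\ge\kappa\gamma\}.
\]
\end{enumerate}
\end{lem}

We work on this event, with $\delta\le1/3$. In particular $\mu\le1$. Given an orbit and any number $\tau_{-1}\ge0$, separate the error into an accumulated shrinkage $f^n$ and a remainder $u^n$:
\begin{equation}\label{e:f}
f^0=\tau_{-1}w^*,\qquad f^{n+1}=(I-\mu G)f^n+\tau_nw^*,\qquad
u^n=x^n-x^*-\sigma\alpha+f^n.
\end{equation}
Also put
\[
g^n=B^T(A_Sf^n+\sigma a_\perp),\qquad p^n=(I-A^TA)u^n,
\]
\[
\cT_m=\sum_{n=-1}^{m-1}\tau_n,\qquad X_m=\Gamma\cT_m+\gamma\sigma\mu m.
\]

\begin{lem}\label{l:sum}
Let $0\le\sigma\le r_0$, and suppose that $x^0,\dots,x^m$ are $k$-sparse and within distance $r_0$ of $x^*$. For $n<m$ the step is subcritical, $\tau_n$ is the $q$-th largest magnitude in $z^n_{S^c}$, and
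\begin{equation}\label{e:zoff}
z^n_{S^c}=(1-\mu)v^n+\mu g^n+\mu p^n_{S^c},\qquad
\|p^n_{S^c}\|_{[q]}\le\delta\|u^n\|/\sqrt q.
\end{equation}
Moreover,
\begin{equation}\label{e:sums}
\mu\sum_{n<m}\|g^n\|_{[q]}\le(1+\delta)X_m,\qquad
\frac{\mu}{\sqrt q}\sum_{n\le m}\|u^n\|\le2\big(\|u^0\|+X_m+\cT_m\big).
\end{equation}
\end{lem}

\begin{proof}
Since $\|I-\mu A^TA\|\le1$ and $\mu\|A\|\le1$, we have
\[
\|z^n-x^*\|\le\|x^n-x^*\|+2\sigma\le3r_0.
\]
So the entries of $z^n_S$ are positive and exceed all other entries in magnitude, and $\tau_n<a/2$. This proves the first two assertions.

Substituting $y-Ax^n=A_Sf^n-Au^n+\sigma a_\perp$ in (\ref{e:alg}) gives the identity in (\ref{e:zoff}), and also
\[
u_S^{n+1}=(1-\mu)u_S^n+\mu p_S^n-\tau_n\big(w(x_S^{n+1})-w^*\big).
\]
The last bracket has norm at most $2r_0/a\le1$. Each $v^n$ has fewer than $q$ nonzero entries, because $x^n$ is nonzero on $S$. Hence $\|p^n_{S\cup F}\|\le\delta\|u^n\|$ for $|F|\le q$, which completes (\ref{e:zoff}). Taking $F$ to be the support of $v^{n+1}$, and using $|v_j^{n+1}|\le|z_j^n|$, we obtain
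\begin{equation}\label{e:urec}
\|u^{n+1}\|\le(1-\mu+\mu\delta)\|u^n\|+\mu\sqrt q\,\|g^n\|_{[q]}+\tau_n.
\end{equation}

Next, $f^n=\sum_{i=-1}^{n-1}\tau_i(I-\mu G)^{n-1-i}w^*$. We have
\[
(I-\mu G)^j=\sum_{l\le j}\binom jl(1-\mu)^{j-l}\mu^l(I-G)^l,\qquad
\sum_{j\ge l}\binom jl(1-\mu)^{j-l}\mu^{l+1}=1.
\]
The triangle inequality and part 2) of Lemma \ref{l:gaussloc} now give the first bound in (\ref{e:sums}). Summing (\ref{e:urec}) gives the second, since $(1+\delta)/(1-\delta)\le2$.
\end{proof}

\subsection{The Local Phase Transition}
\begin{thm}\label{t:loc}
Assume (\ref{e:locass}) and fix $0<\varepsilon<1$. With high probability, the following holds simultaneously for all $0<\mu\le\|A\|^{-2}$.
\begin{enumerate}
\item Let $M\ge(2+\varepsilon)W_a\log\frac{N}{k-s+1}$ and $\sigma=0$. Then $x^*$ is a Lyapunov stable fixed point of TL1IT-s1, and all orbits starting sufficiently near $x^*$ converge to it linearly.
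\item Let $M\le(2-\varepsilon)W_a\log\frac{N}{k-s+1}$. If $\sigma=0$, then $x^*$ is unstable: for no $h>0$ does the orbit of $x^*-hw^*$ remain within distance $r_0$ of $x^*$. If $0<\sigma\le r_0$, then for every $x^0\in\R^N$,
\[
\limsup_{n\to\infty}\|x^n-x^*\|\ge r_0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Below, $C'$ may depend on the instance and on $\mu$, but not on $m$ or $x^0$.

1) Here $\Gamma\le\Gamma_0:=(2/(2+\varepsilon))^{1/2}<1$. Choose $0<r_1\le r_0$ with $w(r_1)\ge(1+\Gamma_0)/2$. Suppose that $x^0,\dots,x^m$ are $k$-sparse and within $r_1$ of $x^*$, and take $\tau_{-1}=0$. Sum (\ref{e:root}) over the $q$ largest entries of $z^n_{S^c}$; this identity also holds, with $u=0$, for entries at the threshold. By (\ref{e:zoff}),
\[
\|v^{n+1}\|_1+q\,w(r_1)\tau_n\le\|v^n\|_1+\mu q\|g^n\|_{[q]}+\mu\delta\sqrt q\,\|u^n\|.
\]
Divide by $q$, sum over $n<m$ and apply (\ref{e:sums}). This gives
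\[
\big(w(r_1)-\Gamma-5\delta\big)\cT_m\le2\|u^0\|=2\|x^0-x^*\|.
\]
The coefficient is positive for large $N$. Since $\|I-\mu G\|<1$, we have $\sum_{n\le m}\|f^n\|\le C'\cT_m$. With (\ref{e:sums}), it follows that
\begin{equation}\label{e:tail}
\sum_{n\le m}\|x^n-x^*\|\le C'\|x^0-x^*\|.
\end{equation}

One step from any point within $r_1$ of $x^*$ produces a $k$-sparse point. It multiplies the error by at most $1+\sqrt s$, because $\tau_n\le\|z^n-x^*\|\le\|x^n-x^*\|$. Hence, by (\ref{e:tail}) and induction, an orbit starting close enough to $x^*$ stays within $r_1$, and $x^*$ is stable. Applying (\ref{e:tail}) from each index $n\ge1$, the tails $Z_n=\sum_{l\ge n}\|x^l-x^*\|$ satisfy $Z_n\le C'(Z_n-Z_{n+1})$. They therefore decay geometrically.

2) Choose $\kappa$, depending only on $\varepsilon$, such that $(1-2\kappa)\Gamma\ge1$. Suppose that a $k$-sparse orbit stays within $r_0$ of $x^*$ forever. Let $\ell(c)$ be the mean of the entries $c_j$, $j\in J$. As $|J|\ge q/\delta$,
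\[
|\ell(p^n)|\le\|p^n_{S^c}\|_{[q]}\le\frac{\delta\|u^n\|}{\sqrt q},\qquad
|\ell(v^n)|\le\frac{\sqrt q\,\|v^n\|}{|J|}\le\frac{\delta\|u^n\|}{\sqrt q}.
\]
Averaging $\tau_n\ge z_j^n-v_j^{n+1}$ over $J$, we find
\begin{equation}\label{e:low}
\tau_n\ge\ell(v^n)-\ell(v^{n+1})+\mu\ell(g^n)-2\mu\delta\|u^n\|/\sqrt q.
\end{equation}
By (\ref{e:f}), $\mu\sum_{n<m}f^n=G^{-1}(\cT_mw^*-f^m)$. The definition of $J$ thus gives
\[
\mu\sum_{n<m}\ell(g^n)\ge(1-\kappa)\Gamma\cT_m+\kappa\gamma\sigma\mu m-C'\|f^m\|
\ge\cT_m+\kappa X_m-C'\|f^m\|.
\]
Sum (\ref{e:low}), and use (\ref{e:sums}) and $\cT_m\le X_m$:
\begin{equation}\label{e:X}
(\kappa-8\delta)X_m\le C'\big(\|u^0\|+\|v^m\|+\|f^m\|\big).
\end{equation}
The right side is bounded in $m$, since $\tau_n\le a/2$ and $\|I-\mu G\|<1$. So $X_m$ is bounded once $8\delta<\kappa$.

For $\sigma>0$ this contradicts $X_m\ge\gamma\sigma\mu m$. All iterates after the first step are $k$-sparse, so the argument applies to any tail of any orbit. This proves the noisy assertion.

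For $\sigma=0$ and $x^0=x^*-hw^*$, take $\tau_{-1}=h$, so that $u^0=0$. Boundedness of $X_m$ gives $\sum\tau_n<\infty$. Then $f^m\to0$ by (\ref{e:f}), and $v^m\to0$ by (\ref{e:sums}). Now (\ref{e:X}) forces $X_m\to0$, contrary to $X_m\ge\Gamma h$.
\end{proof}

\section{Global Recovery under Sparsity Overestimation}\label{s:glob}
We now start at $x^0=0$. Fix any $K\ge2$, and assume
\begin{equation}\label{e:globass}
\frac Ns\to\infty,\qquad 1+\frac1K\le\frac ks\le K,\qquad
\frac1K\le\frac{M}{s\log(N/s)}\le K,\qquad \|x^*\|\le K\sqrt s.
\end{equation}
In this section $\gamma=\sqrt{2\log(N/s)/M}$, so $\gamma\sqrt s\le\sqrt{2K}$. Let $P$ be the orthogonal projection onto the span $V$ of $a_0$ and the columns of $A_S$.

\subsection{Control of the Threshold and the Surplus Entries}
Under (\ref{e:globass}), the restricted isometry constants of order $k$ need not be small. We use instead the following properties, proved in Appendix B. Inequalities like the one in part 3) are familiar from the analysis of the Lasso \cite{BLT}.

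\begin{lem}\label{l:gaussglob}
There are $L\ge1$ and $0<c_0<1$, depending only on $K$, and $\delta=\delta_N\to0$ such that, with high probability:
\begin{enumerate}
\item $\|A\|^{-2}\le\delta$, the Gram matrix of $[A_S,a_0]$ is within $\delta$ of $I$, and any $2k+1$ columns of $[A,a_0]$ form a matrix of norm at most $L$.
\item $\|(I-P)Bv\|^2\ge c_0\|v\|^2$ for all $k$-sparse $v$.
\item $\|PBv\|\le\gamma\|v\|_1+\delta\|v\|$ for all $v$.
\item For every $r\in\R^M$, at least $2k+1$ indices $j\in S^c$ satisfy $a_j^Tr\ge\gamma\|Pr\|-\delta\|r\|/\sqrt s$.
\end{enumerate}
\end{lem}

We work on this event, so $\mu\le\delta$. Consider one step $x\mapsto x^+$ from a $k$-sparse point, and drop the index $n$. Put
\[
e=x_S^*-x_S,\qquad r=y-Ax,\qquad E=\|e\|+\|v\|+\sigma,\qquad
\theta=\big(\gamma\|Pr\|-\delta\|r\|/\sqrt s\big)_+.
\]
Then $\|r\|\le LE$ and $Pr=A_Se+\sigma a_0-PBv$. By part 1), there is $C_0=C_0(K)$ with
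\begin{equation}\label{e:theta}
\big|\theta-\gamma\|e\|\big|\le C_0(\sigma+\|v\|+\delta E)/\sqrt s,
\end{equation}
and
\begin{equation}\label{e:zS}
z_S=(1-\mu)x_S+\mu x_S^*+\mu\zeta,\qquad \|\zeta\|\le C_0(\|v\|+\delta E),
\end{equation}
where $\zeta=(G-I)e+\sigma A_S^Ta_0-A_S^TBv$.

The threshold is at least $\mu\theta$, but in a single step it may be much larger. The next lemma bounds the excess by a telescoping term.

\begin{lem}\label{l:step}
Fix $\Lambda>0$. There is $C=C(a,K,\Lambda)$ such that the following holds for large $N$. If $E\le\Lambda\sqrt s$ and $\|v\|\le\sqrt{\delta s}$, then $\tau\le a/4$, the excess $\Delta=\tau-\mu\theta$ is nonnegative, and
\begin{align}
\|v^+\|&\le(1-c_0\mu+4\mu\theta/a)\|v\|+C\mu\delta E,\label{e:v}\\
s\Delta&\le2K\big(\|v\|_1-\|v^+\|_1\big)+C\mu\sqrt s\,(\|v\|+\delta E).\label{e:balance}
\end{align}
\end{lem}

\begin{proof}
Choose $k+1$ entries of $z$ of largest magnitude, and let $F$ be the set of their indices outside $S$. Then $s/K\le|F|\le k+1$, and
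\[
\tau\le\frac{\|z_F\|}{\sqrt{|F|}}\le\frac{\|v\|+\mu L^2E}{\sqrt{s/K}}=o(1).
\]
Thus $\tau\le a/4$, and the step is subcritical. Of the $2k+1$ indices in part 4) of Lemma \ref{l:gaussglob}, at least $k+1$ have $x_j=0$, and for these $|z_j|\ge\mu\theta$. Hence $\Delta\ge0$.

Since $(I-P)r=-(I-P)Bv$, we can write
\begin{equation}\label{e:split}
z_{S^c}=\Phi v+\mu B^TPr,\qquad \Phi=I-\mu B^T(I-P)B.
\end{equation}
The matrix $\Phi$ is positive semidefinite because $\mu\|A\|^2\le1$. The Cauchy--Schwarz inequality for $\Phi$ and part 2) give $\langle v^+,\Phi v\rangle\le(1-c_0\mu)\|v^+\|\|v\|$. Using (\ref{e:root}), $\tau\ge\mu\theta$, $w(u)\ge1-2u/a$ and part 3), we get
\begin{align*}
(1-2\mu\theta/a)\|v^+\|^2+\mu\theta\|v^+\|_1&\le\langle v^+,z_{S^c}\rangle\\
&\le(1-c_0\mu)\|v^+\|\|v\|+\mu\|Pr\|\big(\gamma\|v^+\|_1+\delta\|v^+\|\big).
\end{align*}
The two $l_1$ terms nearly cancel, as $\gamma\|Pr\|-\theta\le\delta\|r\|/\sqrt s$ and $\|v^+\|_1\le\sqrt{Ks}\,\|v^+\|$. Therefore
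\[
(1-2\mu\theta/a)\|v^+\|\le(1-c_0\mu)\|v\|+\mu\delta(1+\sqrt K)LE.
\]
Since $2\mu\theta/a\le1/2$, this proves (\ref{e:v}).

The set $F$ contains the support of $v^+$. Sum (\ref{e:root}) over $F$, and bound $\|z_F\|_1$ by (\ref{e:split}), part 1), and part 3) applied to a sign vector on $F$:
\[
\|v^+\|_1+\tau\Big(|F|-\frac2a\|v^+\|_1\Big)\le\|z_F\|_1
\le\|v\|_1+\mu\theta|F|+C\mu\sqrt s\,(\|v\|+\delta E).
\]
By (\ref{e:v}), $\|v^+\|_1\le C\sqrt s(\|v\|+\delta E)=o(s)$. So the bracket on the left is at least $s/(2K)$. Substituting $\tau=\mu\theta+\Delta$, and using $\theta\le C$ and $\Delta\ge0$, gives (\ref{e:balance}).
\end{proof}

\subsection{The Global Phase Transition}
For the converse part of the theorem, we exclude concentration of the nonzero magnitudes at zero:
\begin{equation}\label{e:tight}
\lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \frac1s\,\#\{i\in S:\ |x_i^*|\le t\}=0.
\end{equation}

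\begin{thm}\label{t:glob}
Assume (\ref{e:globass}), fix $0<\varepsilon<1$, and run TL1IT-s1 from $x^0=0$.
\begin{enumerate}
\item Let $M\ge(2+\varepsilon)s_a\log(N/s)$. There are $c,C>0$, depending only on $a,K,\varepsilon$, such that with high probability, for all $0<\mu\le\|A\|^{-2}$, all $0\le\sigma\le c\sqrt s$ and all $n\ge0$,
\[
\|x^n-x^*\|\le C\big(e^{-c\mu n}\|x^*\|+\sigma\big).
\]
In particular, recovery is exact when $\sigma=0$.
\item Let $M\le(2-\varepsilon)s_a\log(N/s)$ and $\sigma=0$, and assume (\ref{e:tight}). There is $c>0$ such that for every fixed $T<\infty$, with high probability,
\[
\|x^n-x^*\|\ge c\sqrt s\qquad\text{for all }0<\mu\le\|A\|^{-2}\text{ and all }n\le T/\mu.
\]
If $a$ exceeds a constant depending only on $K$, one may take $T=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $D_t(x)$ be the distance from $x_S$ to the box $\prod_{i\in S}[H_t(x_i^*),x_i^*]$. By (\ref{e:eff}),
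\begin{equation}\label{e:box}
D_t(x)\le\|e\|\le t\sqrt{s_a}+D_t(x).
\end{equation}
Since $\gamma^2s_a\le2/(2+\varepsilon)$, we can choose in turn constants $\kappa\in(0,1/2)$, $\eta\in(0,1/4)$ and $T\ge1$ with
\[
\gamma\sqrt{s_a}\le(1-\kappa)^3,\qquad (\sqrt{2K}+3C_0)\eta\le\kappa(1-\kappa)^2,\qquad
e^{-\kappa T}\le\frac{\eta}{16},\qquad e^{-c_0T/2}\le\frac14.
\]
Assume $\sigma\le\min\{1,c_0a\eta/8\}\sqrt s$. Divide the iteration into blocks of $n_0=\lceil T/\mu\rceil$ steps, so that $T\le\mu n_0\le T+1$. Put $j(n)=\lfloor n/n_0\rfloor$ and
\[
t_j=\frac{\max\{2(1-\kappa)^j\|x^*\|,\ \sigma\}}{\eta\sqrt s}.
\]
Then $(1-\kappa)t_j\le t_{j+1}\le t_j\le2K/\eta$.

We claim that there is a constant $C_1$ such that, for large $N$ and every $n$, with $j=j(n)$,
\begin{equation}\label{e:ind}
\|v^n\|\le C_1\delta\,t_j\sqrt s,\qquad D_{t_j}(x^n)\le\eta\,t_j\sqrt s,\qquad
D_{t_j}(x^{jn_0})\le\tfrac12\eta\,t_j\sqrt s.
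\end{equation}
This holds at $n=0$, since $D_{t_0}(0)\le\|x^*\|$. Suppose that it holds at all indices $l\le n$. For large $N$, (\ref{e:box}) gives $E_l\le2t_{j(l)}\sqrt s$, and each of $\sigma$, $\|v^l\|$, $\delta E_l$ is at most $\eta t_{j(l)}\sqrt s$. Thus Lemma \ref{l:step} applies with $\Lambda=4K/\eta$. By (\ref{e:theta}) and (\ref{e:box}),
\begin{equation}\label{e:thsmall}
\theta_l\le\big((1-\kappa)^3+(\sqrt{2K}+3C_0)\eta\big)t_{j(l)}\le(1-\kappa)^2t_{j(l)}.
\end{equation}

\emph{Entries outside $S$.} The restriction on $\sigma$ gives $4\theta_l/a\le C(1-\kappa)^{j(l)}+c_0/2$. Also $\sum_l\mu(1-\kappa)^{j(l)}\le(T+1)/\kappa$. Iterating (\ref{e:v}) from $v^0=0$, we obtain
\[
\|v^{n+1}\|\le C_2\delta\sqrt s\sum_{l\le n}\mu\,e^{-c_0\mu(n-l)/2}\,t_{j(l)},
\]
where $C_2$ does not depend on $C_1$. Let $j'=j(n+1)$. For $l$ in block $j'-i$, we have $t_{j(l)}\le2^it_{j'}$, and the exponential is at most $4^{1-i}$. The sum is therefore at most $8(T+1)t_{j'}$. So the first bound in (\ref{e:ind}) holds at $n+1$ with $C_1=8(T+1)C_2$.

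\emph{Entries in $S$.} Let $j=j(n)$, $jn_0\le l\le n$, and $t\in\{t_j,t_{j+1}\}$. By (\ref{e:thsmall}), $\theta_l\le(1-\kappa)t$. Compare $x_S^{l+1}$ with $H_{\mu\theta_l}((1-\mu)x_S^l+\mu x_S^*)$. Both parts of Lemma \ref{l:scalar}, with (\ref{e:zS}), yield
\begin{equation}\label{e:D}
D_t(x^{l+1})\le(1-\kappa\mu)D_t(x^l)+2\mu\|\zeta^l\|+2\sqrt s\,\Delta_l.
\end{equation}
The last two terms are nonnegative. By (\ref{e:zS}), the telescoping bound (\ref{e:balance}), and (\ref{e:ind}), their sum over $jn_0\le l\le n$ is at most
\[
\frac{4K}{\sqrt s}\|v^{jn_0}\|_1+C\mu\sum_{l=jn_0}^n\big(\|v^l\|+\delta E_l\big)\le C\delta\,t_j\sqrt s.
\]
Taking $t=t_j$ in (\ref{e:D}), we get
\[
D_{t_j}(x^{n+1})\le(\eta/2+C\delta)t_j\sqrt s\le\eta\,t_j\sqrt s.
\]
If $n+1=(j+1)n_0$, take instead $t=t_{j+1}$. Since $D_{t_{j+1}}(x^{jn_0})\le E_{jn_0}\le2t_j\sqrt s$,
\[
D_{t_{j+1}}(x^{n+1})\le(2e^{-\kappa T}+C\delta)t_j\sqrt s\le\tfrac14\eta\,t_j\sqrt s\le\tfrac12\eta\,t_{j+1}\sqrt s.
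\]
All smallness requirements on $\delta$ are independent of $n,\mu,\sigma$, so the induction is complete. The assertion follows from $\|x^n-x^*\|\le E_n\le2t_{j(n)}\sqrt s$.

2) For $t\le t_*$, the description of the terms of $R$ after (\ref{e:eff}) gives
\[
R(t)\le R(t_*)+\#\{i\in S:x_i^*\le t_*\}.
\]
We have $\gamma^2s_a\ge2/(2-\varepsilon)$ and $\gamma^2\le2K/s$. By (\ref{e:tight}), there are thus constants $t_*,\kappa>0$ and, for each large $N$, a number $t\ge t_*$ with $\gamma\sqrt{R(t)}\ge1+\kappa$.

Let $d_n$ be the distance from $x_S^n$ to the box $Q=\prod_{i\in S}[0,H_t(x_i^*)]$. As long as $d_n$ and $\|v^n\|$ are at most $\sqrt{\delta s}$, we have $E_n\le(K+1)\sqrt s$ and
\begin{equation}\label{e:stall}
\|e^n\|\ge(1+\kappa)t/\gamma-\sqrt{\delta s}.
\end{equation}
Then Lemma \ref{l:step} applies. For large $N$, (\ref{e:theta}) gives $t\le\theta_n\le\bar\theta$, where $\bar\theta$ depends only on $K$. In particular $\mu t\le\tau_n\le a/4$.

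The map $u\mapsto H_{\mu t}((1-\mu)u+\mu x_S^*)$ sends $Q$ into itself. Indeed, it is monotone and nonnegative on $Q$, and $h=H_t(b)$ satisfies $(1-\mu)h+\mu b\le h+\mu t\,w(h)$. Also, for every scalar $z$,
\[
\min(z,0)\le H_{\tau_n}(z)\le H_{\mu t}(\max(z,0)).
\]
Compare $x_S^n$ with its nearest point in $Q$, using the Lipschitz bound for $H_{\mu t}$. This gives $d_{n+1}\le(1+4\mu t/a)((1-\mu)d_n+\mu\|\zeta^n\|)$. With (\ref{e:zS}) and (\ref{e:v}),
\begin{align*}
\|v^{n+1}\|&\le(1-c_0\mu+4\mu\bar\theta/a)\|v^n\|+C\mu\delta\sqrt s,\\
d_{n+1}&\le(1-\mu+4\mu\bar\theta/a)d_n+C\mu(\|v^n\|+\delta\sqrt s).
\end{align*}
Both quantities start at zero. By the discrete Gronwall inequality, they are at most $C_T\delta\sqrt s$ for $n\le T/\mu$, with $C_T$ independent of $N$ and $\mu$. This is less than $\sqrt{\delta s}$ for large $N$, so the assumed bounds persist by induction. Then (\ref{e:stall}) gives $\|e^n\|\ge t_*\sqrt{s/(2K)}$.

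If $a\ge8\bar\theta/c_0$, both recursions have factor at most $1-c_0\mu/2$, and the bounds hold for all $n$.
\end{proof}

\section{Comparison of Sparsity Estimates and Methods}\label{s:comp}
Let $\|x^*\|\le K\sqrt s$ and $s=o(N)$. By (\ref{e:order}), both $W_a$ and $s_a$ are of order $s$. The local transition at $k=s$ and the global transition at $k=2s$ are therefore in a ratio of order $\log N/\log(N/s)$. This ratio is unbounded when $s=N^{1-o(1)}$.

For a concrete example take $a=1$, the value selected in \cite{ZX}. Let $s\sim N/\log N$ be even, and let half of the nonzero entries have magnitude $1$ and half magnitude $3$. For $t<3$ we have $H_t(3)>2$, because $2+t/9<3$. Hence $R(t)\le\frac s2(1+\frac1{81})<\frac59s$ in that range. For $t\ge3$ we have $R(t)=5s/t^2$. Thus
\[
s_a=\frac59\,s,\qquad W_a=\frac{17}{512}\,s.
\]
The resulting transitions are as follows.

\begin{center}
\begin{tabular}{lll}
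\hline
Method & Property & Transition in $M$\\
\hline
TL1IT-s1, $k=2s$ & linear convergence from zero & $\frac{10}{9}N\log\log N/\log N$\\
Basis pursuit \cite{DT,ALMT} & exact recovery & $2N\log\log N/\log N$\\
TL1IT-s1, $k=s$ & local stability & $\frac{17}{256}N$\\
\hline
\end{tabular}
\end{center}

For instance, let $M\sim\frac32s\log(N/s)$. With high probability, basis pursuit fails on noiseless data, while TL1IT-s1 with $k=2s$ has limiting error $O(\sigma)$. On the same matrix, TL1IT-s1 with $k=s$ has $\limsup\|x^n-x^*\|\ge1/8$ from every starting point, however small $\sigma>0$ is.

\begin{rem}
The instability comes from shrinkage that is of first order in the threshold $\tau$. A fixed nonzero entry is shrunk by $0$ under hard thresholding, by $O(\tau^{3/2})$ under half thresholding, and by $O(\tau^3)$ under the scheme TL1IT-s2 of \cite{ZX}, which sets $a=2\tau$. With $k=s$ and $\sigma=0$, these three methods have linearization $I-\mu G$ on $S$. For them, $x^*$ is locally attracting whenever $A_S$ is injective.
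\end{rem}

\begin{rem}
In \cite{ZX}, the performance of TL1IT-s1 is tentatively attributed to switching between its two regimes. In Theorem \ref{t:glob}, every step of a successful run is subcritical. The gain over basis pursuit found here comes from the decay of $w$, and needs no switching.
\end{rem}

\section{Conclusion}\label{s:conc}
We have located two phase transitions of TL1IT-s1 under Gaussian measurements. Local stability sets in at $2W_a\log(N/(k-s+1))$ measurements, so the exact sparsity costs a full factor $\log N$. With a constant-factor overestimate, linear convergence from zero sets in at $2s_a\log(N/s)$, which can lie well below the basis pursuit transition.

The results have three limitations. The stalling in Theorem \ref{t:glob} is proved for all time only when $a$ is large, and otherwise for any bounded range of $\mu n$. For $k-s=o(s)$ we have found the local transition, but not the global one. Finally, the error floor $r_0$ rules out stable recovery but may be small relative to $\|x^*\|$, and the theorems are asymptotic, so they do not conflict with the successes at $k=s$ reported in \cite{ZX} for moderate dimensions.

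\appendices
\section{Proof of Lemma \ref{l:gaussloc}}
We use two standard facts. First, for an $m\times d$ standard Gaussian matrix with $d\le m$, the largest singular value exceeds $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$. The same bound holds for the smallest falling below $\sqrt m-\sqrt d-u$ \cite[Theorem II.13]{DS}. Second, for a standard normal variable $\xi$ and $b\ge0$,
\begin{equation}\label{e:gtail}
\mathbb E(|\xi|-b)_+^2\le\int_0^\infty2u\,e^{-(b+u)^2/2}\,du\le2e^{-b^2/2}.
\end{equation}

1) The columns are independent, and each has norm at least one with probability tending to $1/2$. So $\|A\|\ge1$ with high probability. Also $\|a_0\|$ and $\|a_\perp\|$ tend to one in probability. A union bound over at most $(eN/2q)^{2q}$ sets $F$ bounds the Gram matrix errors by $O(\sqrt{(s+q\log(N/q))/M})=o(1)$.

2) Condition on $A_S$ and $a_0$, and put $b=\sqrt{2\log(N/q)}$. A standard Gaussian vector $\xi\in\R^{N-s}$ satisfies $\|\xi\|_{[q]}\le b+Y$, where $Y=q^{-1/2}\|(|\xi|-b)_+\|$. By (\ref{e:gtail}), $\mathbb EY\le\sqrt2$. Thus, for fixed vectors $p_l$ with summable norms,
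\[
\sum_l\|B^Tp_l\|_{[q]}\le M^{-1/2}\sum_l\|p_l\|(b+Y_l),\qquad Y_l\ge0,\quad \mathbb EY_l\le\sqrt2.
\]
As $b\to\infty$, Markov's inequality bounds this by $(1+o(1))\gamma\sum_l\|p_l\|$ with high probability. Apply this to $p_l=A_S(I-G)^lw^*$, whose norms sum to $(1+o(1))\sqrt{W_a}$, and then to the single vector $a_\perp$.

3) The vectors $A_SG^{-1}w^*$ and $a_\perp$ are orthogonal, with norms $(1+o(1))\sqrt{W_a}$ and $1+o(1)$. Conditionally on them, $|J|$ is binomial with $N-s$ trials and success probability $(N/q)^{-(1-\kappa)^2-\kappa^2+o(1)}$. Its mean is $q(N/q)^{2\kappa(1-\kappa)+o(1)}$. Hence $|J|/q\to\infty$ in probability.

Any sequence $\delta$ tending to zero slowly enough serves for all three parts.

\section{Proof of Lemma \ref{l:gaussglob}}
Under (\ref{e:globass}), $k=o(M)$, $M=o(N)$, and $\log\binom{N+1}{2k+1}\le C_KM$ with $C_K$ depending only on $K$.

1) With high probability, $\|A\|^2\ge\|A\|_F^2/M\ge N/(2M)\to\infty$. The other assertions follow from the singular value bounds in Appendix A, with a union bound over column sets for the last one. In the remaining parts we condition on $V$, which is independent of $B$ and has dimension $s+1$.

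2) For a fixed unit vector $v$, the variable $M\|(I-P)Bv\|^2$ is chi-squared with $M-s-1\ge M/2$ degrees of freedom. For a small fixed $\beta>0$, the Chernoff bound gives
\[
\mathbb P\big(\|(I-P)Bv\|\le\beta\big)\le(2e\beta^2)^{M/4}.
\]
Take a $\beta/(2L)$-net of the unit sphere on each support of size $k$. The total number of points is at most $\binom Nk(1+4L/\beta)^k\le e^{C_KM+o(M)}$. For $\beta=\beta(K)$ small enough, the union bound tends to zero. By part 1), the assertion then holds with $c_0=\beta^2/4$.

3) Put $b=\sqrt{2\log(N/s)}$. In an orthonormal basis of $V$, the matrix $\sqrt M\,PB$ is a standard Gaussian matrix $\Xi$. Let
\[
Z=\sup_{\|p\|=\|v\|=1}\big(p^T\Xi v-b\|v\|_1\big).
\]
The increments of $p^T\Xi v$ have variance at most those of $p^T\xi'+v^T\xi$, where $\xi',\xi$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality then orders the expected suprema, also after a common deterministic shift \cite{Vitale}. With (\ref{e:gtail}),
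\[
\mathbb EZ\le\mathbb E\|\xi'\|+\mathbb E\|(|\xi|-b)_+\|\le\sqrt{s+1}+\sqrt{2s}=o(\sqrt M).
\]
Since $Z$ is a $1$-Lipschitz function of $\Xi$, Gaussian concentration gives $Z\le o(\sqrt M)$ with high probability. This is the assertion.

4) Fix $0<\beta<1$, and take a $\beta$-net of the unit sphere of $V$ with at most $(3/\beta)^{s+1}=e^{o(M)}$ points. For a net point $p$, the number of $j\in S^c$ with $a_j^Tp\ge(1-\beta)\gamma$ is binomial with mean $s(N/s)^{2\beta-\beta^2+o(1)}\gg M$. With probability at least $1-e^{-M}$ there are at least $M$ such indices. Let $J_p$ consist of the first $M$.

The selection depends only on $B^Tp$, which is independent of $(I-pp^T)B$. So $\|(I-pp^T)A_{J_p}\|\le3$ with conditional probability at least $1-e^{-M/2}$. With high probability, both properties hold for all net points.

Given $r$, choose a net point with $p^Tr\ge(1-\beta)\|Pr\|$. The numbers $a_j^T(I-pp^T)r$, $j\in J_p$, have Euclidean norm at most $3\|r\|$. At least $M/2\ge2k+1$ of them therefore have magnitude at most $5\|r\|/\sqrt M$. For these indices,
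\[
a_j^Tr\ge(1-\beta)^2\gamma\|Pr\|-\frac{5\|r\|}{\sqrt M}
\ge\gamma\|Pr\|-\Big(2\beta\sqrt{2K}+5\sqrt{s/M}\Big)\frac{\|r\|}{\sqrt s}.
\]
Letting $\beta\to0$ sufficiently slowly completes the proof.

\end{document}
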